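# A Fully Polynomial Approximation Scheme for the ELS Model for Perishable Inventory with Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Economic Lot-sizing (ELS) problem with perishable inventory, backlogging and economies of scale cost functions. As in earlier work, deterioration rates and marginal holding and backlogging costs are assumed not to decrease with age. We improve the known approximation ratio $\frac{4\sqrt2+5}{7}$ to $1+\varepsilon$. For $n$ periods the algorithm uses $O(n^3\varepsilon^{-3}\log(2/\varepsilon))$ arithmetic operations and cost evaluations, and only $O(n^2\varepsilon^{-2})$ if holding costs are linear and backlogging costs are concave. For concave backlogging costs we also prove that cutting each demand into $K$ equal indivisible parts has worst case ratio exactly $1+\frac{2}{K+2\sqrt{2K}}$. The earlier bound is the case $K=1$. An approximation scheme also exists for capacities and nondecreasing, left-continuous, piecewise linear costs. No fully polynomial scheme exists if any one of the age assumptions is dropped, unless P = NP.

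**Keywords** Economic lot-sizing problem; Perishable inventory; Backlogging; Economies of scale function; Approximation scheme.

## 1 Introduction

The ELS problem of Wagner and Whitin [1] asks for the cheapest way to meet known demands over a finite horizon. Chan et al. [2] show that it is NP-hard under modified all-unit discounts, and that zero-inventory-ordering policies then have ratio $\frac43$. Hsu [3,4] solves models with age-dependent deterioration and concave costs in polynomial time. Sargut and Işık [7] add production capacities, prove NP-hardness and give a heuristic.

For perishable inventory with economies of scale functions, Chu et al. [5] prove that serving each demand from one production period costs at most $\frac{4\sqrt2+5}{7}\approx1.522$ times the optimum ($\frac32$ for stationary ordering costs). Bai et al. [6] extend the ratio $\frac{4\sqrt2+5}{7}$ to backlogging. We know of no better published guarantee for either model. Van Hoesel and Wagelmans [8] and Chubanov et al. [9] give fully polynomial time approximation schemes (FPTAS) for capacitated lot-sizing. Their models describe the stock by one aggregate level, whereas here every lot has its own losses and holding costs.

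In this paper we give an FPTAS for the model of Bai et al., with an operation count that depends only on $n$ and $\varepsilon$ (Theorem 3). Since the problem is NP-hard, ratio 1 is out of reach unless P = NP. The algorithm cuts each demand into $K$ equal parts. We determine the resulting loss exactly for concave backlogging costs (Theorem 1) and bound it for all economies of scale functions (Theorem 2). Section 5 examines which hypotheses an FPTAS needs.

The FIFO property and the charging of average costs come from [5,6]. We also use the well-separated pairs of Callahan and Kosaraju [10] and, in Section 5, the budget-indexed recursion of [8].

## 2 Formulations and the optimality properties

### 2.1 Notations and formulations

We use the following notation.

- $d_t$ is the demand of period $t$, and $D_t=d_1+\dots+d_t$, with $D_0=0$.
- $\alpha_{il}\in[0,1]$ is the fraction of the stock from period $i$ lost in period $l\ge i$. We put $\alpha_{il}=0$ for $l<i$.
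- $q_{it}=\prod_{l<t}(1-\alpha_{il})$ is the fraction that survives until period $t$.
- $M_{it}$ is the part of $d_t$ served by production in period $i$.
- $C_i$, $H_{il}$ and $B_{tl}$ are the production, holding and backlogging cost functions.

A *plan* is a matrix $M\ge0$ with $\sum_iM_{it}=d_t$ and with $M_{it}=0$ whenever $q_{it}=0$. Period $i$ is a *source* of $t$ if $M_{it}>0$. Solving the balance equations of [6] gives the production, inventory and backlog levels

$$x_i=\sum_t\frac{M_{it}}{q_{it}},\qquad I_{il}=q_{il}\sum_{t>l}\frac{M_{it}}{q_{it}}\ \ (l\ge i),\qquad Z_{tl}=\sum_{i>l}M_{it}\ \ (l\ge t),\tag{1}$$

where the sums run over positive entries. The problem is

$$(BP)\qquad V^*=\min_M V(M),\qquad V(M)=\sum_iC_i(x_i)+\sum_{i\le l}H_{il}(I_{il})+\sum_{t\le l}B_{tl}(Z_{tl}).$$

Except in Theorem 4, every cost function $F$ is an *economies of scale function*. This means that $F(0)=0$, $F$ is nondecreasing, and $\overline F(y)=F(y)/y$ is nonincreasing for $y>0$. Hence

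$$F(y')\le F(y)+\overline F(y)(y'-y)^+\qquad(y>0,\ y'\ge0).\tag{2}$$

Except in Theorem 5, we assume the following for all $i<j\le l$ and $x,y,\Delta\ge0$.

**Assumption 1.** $\alpha_{il}\ge\alpha_{jl}$.

**Assumption 2.**
(a) $H_{il}(y+\Delta)-H_{il}(y)\ge H_{jl}(x+\Delta)-H_{jl}(x)$.
(b) $B_{il}(y+\Delta)-B_{il}(y)\ge B_{jl}(x+\Delta)-B_{jl}(x)$.

In [6], Assumption 2 is imposed for $i=j$ as well. That makes each $H_{il}$ and $B_{il}$ additive, and therefore linear. So our results for linear holding and concave backlogging costs already cover the model exactly as stated there. The weaker form above also admits nonlinear costs.

An *operation* is an arithmetic operation, a comparison, or one evaluation of a cost function.

### 2.2 The optimality properties

A plan is *FIFO* if there are no $i<j$ and $t<k$ with $M_{ik}>0$ and $M_{jt}>0$. The next property is from [5,6]. We prove it because we need it under weaker hypotheses.

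**Property 1.** *Some optimal plan is FIFO.*

**Proof.** The plans form a compact set. The cost functions are continuous on $(0,\infty)$ and minimal at $0$, so they are lower semicontinuous. Thus the optimal plans form a nonempty compact set. Choose one that lexicographically minimizes $(\sum_i iM_{i1},\dots,\sum_i iM_{in})$.

Suppose that $M_{ik},M_{jt}>0$ with $i<j$ and $t<k$. Since $q_{ik}>0$, Assumption 1 gives $q_{jk}>0$ and $q_{ik}/q_{il}\le q_{jk}/q_{jl}$ for all $l\le k$. Put $\lambda=q_{jk}/q_{jt}\le1$. For small $\gamma>0$, move $\gamma$ units of $d_t$ from $j$ to $i$, and $\lambda\gamma$ units of $d_k$ from $i$ to $j$. By (1), the effects are as follows.

- The quantity $x_j$ is unchanged and $x_i$ does not increase. The same holds for $I_{jl}$ and $I_{il}$ when $l<t$ or $l\ge k$.
- For $t\le l<k$, the level $I_{jl}$ (if $l\ge j$) rises by $\lambda\gamma q_{jl}/q_{jk}$. The level $I_{il}$ (if $l\ge i$) falls by $\lambda\gamma q_{il}/q_{ik}$, which is at least as much.
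- Backlogs change only for $i\le l<j$. There $Z_{kl}$ (if $l\ge k$) rises by $\lambda\gamma$, and $Z_{tl}$ (if $l\ge t$) falls by $\gamma$.

By Assumption 2 and monotonicity, the cost does not increase. The new plan is lexicographically smaller, a contradiction. ∎

Call a source of $t$ *inner* if it is neither the first nor the last source of $t$.

**Property 2.** *In a FIFO plan, an inner source of $t$ serves no other demand. Moreover, there are cut points $0=s_0\le\dots\le s_n=D_n$ such that $M_{it}$ is the length of $[s_{i-1},s_i]\cap[D_{t-1},D_t]$.*

**Proof.** An inner source serving an earlier demand would violate FIFO together with the first source of $t$. One serving a later demand would do so with the last source.

Let $s_i$ be the total demand served by periods $1,\dots,i$. For each $(i,t)$, one of the blocks $\{i'\le i,\,t'>t\}$ and $\{i'>i,\,t'\le t\}$ of $M$ is zero. Hence $\sum_{i'\le i,\,t'\le t}M_{i't'}=\min\{s_i,D_t\}$, and taking differences proves the claim. ∎

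## 3 The worst case performance analysis

For a positive integer $K$, a *$K$-plan* is a FIFO plan in which every $M_{it}$ is an integer multiple of $d_t/K$. Let $V_K$ be the least cost of a $K$-plan. We compare $V_K$ with $V^*$ by changing an optimal plan without creating new positive entries. Such changes preserve FIFO.

For a plan $M$ and an entry $M_{it}>0$, define the average unit costs

$$p_{it}=\frac{\overline C_i(x_i)}{q_{it}}+\sum_{l=i}^{t-1}\overline H_{il}(I_{il})\frac{q_{il}}{q_{it}},\qquad c_{it}=p_{it}+\sum_{l=t}^{i-1}\overline B_{tl}(Z_{tl}).$$

By (1), $V(M)=\sum c_{it}M_{it}$.

**Lemma 1.** *If the support of a plan $M'$ lies in that of $M$, then*

$$V(M')-V(M)\le\sum c_{it}(M'_{it}-M_{it})^+.$$

*If backlogging costs are linear, then for all $(i,t)$ such that $i$ serves only $t$ in $M$ and $M'_{it}=0$, the summand may be replaced by $-c_{it}M_{it}$.*

**Proof.** Each quantity in (1) is a nonnegative linear form in the entries. If it is zero at $M$, it is zero at $M'$. Otherwise apply (2) and the subadditivity of $(\cdot)^+$. Summing gives the first claim.

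For the second claim, the production and holding costs of such a period $i$ total $p_{it}M_{it}$ in $M$ and vanish in $M'$. Linear backlogging costs can be compared exactly, entry by entry. ∎

The next lemma rounds a single demand. Its case $K=1$ is the inequality of Chu et al. [5]. Put

$$\Gamma_K=\frac K2+\sqrt{2K}=\frac{(\sqrt K+\sqrt2)^2}{2}-1.$$

**Lemma 2.** *Let $a_1,a_3>0$ and $a_2\ge0$ have sum $K$, and let $c_1,c_2,c_3\ge0$. Consider the nonnegative integer vectors $k$ with sum $K$, with $k_2=0$ if $a_2=0$. Define $\Delta(k)=\sum_ic_i(k_i-a_i)^+$, reduced by $c_2a_2$ if $k_2=0$. Then*

$$\min_k\Delta(k)\le\frac1{\Gamma_K}\sum_ic_ia_i.$$

**Proof.** We may assume that the minimum is positive, and scale $c$ so that it equals 1. We must show that $S=\sum c_ia_i\ge\Gamma_K$. Put

$$m_i=\lfloor a_i\rfloor+1,\qquad e_i=m_i-a_i\in(0,1],\qquad y_i=c_ie_i,\qquad r_i=\frac{a_i}{e_i}=\frac{m_i}{e_i}-1.$$

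Then $S=\sum r_iy_i$. The integer $\sum e_i=\sum m_i-K$ is 1 or 2, since the value 3 would make $a$ integral with $\Delta(a)=0$.

We repeatedly use the Cauchy–Schwarz inequality $\sum w_i/e_i\ge(\sum\sqrt{w_i})^2/\sum e_i$. We also use that, for a fixed sum of the $m_i\ge1$, the sum $\sum\sqrt{m_i}$ is least when all but one of them equal 1.

Let $\{i,j,h\}=\{1,2,3\}$ and suppose that $\sigma=2-e_i-e_j>0$. Since $r_i-a_i=a_i(1-e_i)/e_i\ge(1-e_i)^2/e_i$, we have $r_i+r_j+a_h\ge K+\sigma^2/(2-\sigma)$. Therefore

$$\frac{r_i+r_j+a_h}{\sigma}\ge\frac K\sigma+\frac2{2-\sigma}-1\ge\Gamma_K.\tag{3}$$

**Case 1.** $a_2=0$. Then $e_1+e_3=1$ and $m_1+m_3=K+1$. Rounding one amount up and the other down gives $y_1,y_3\ge1$. Hence

$$S\ge r_1+r_3\ge(1+\sqrt K)^2-2\ge\Gamma_K,$$

where the last step uses $K/2+(2-\sqrt2)\sqrt K>1$.

**Case 2.** $a_2>0$ and $\sum e_i=1$. Then $\sum m_i=K+1$, so $K\ge2$, and the floors of the $a_i$ sum to $K-2$. Giving the two missing units to different coordinates shows $y_i+y_j\ge1$ for $i\ne j$. Giving both to coordinate $h$ shows $y_h\ge e_h/(1+e_h)$.

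*Subcase 2.1.* No $r_h$ exceeds the sum of the other two. Summing over the three pairs $\{i,j\}$, with $h$ the remaining index,

$$S=\sum_{\{i,j\}}\frac{r_i+r_j-r_h}{2}(y_i+y_j)\ge\frac12\sum_i r_i\ge\frac{(2+\sqrt{K-1})^2-3}{2}=\frac K2+2\sqrt{K-1}\ge\Gamma_K.$$

*Subcase 2.2.* $r_h>r_i+r_j$. Then

$$S=r_i(y_i+y_h)+r_j(y_j+y_h)+(r_h-r_i-r_j)y_h\ge\frac{r_i+r_j+a_h}{1+e_h},$$

and (3) applies with $\sigma=1+e_h$.

**Case 3.** $a_2>0$ and $\sum e_i=2$. Then $\sum m_i=K+2$ and the floors sum to $K-1$. Rounding up only coordinate $i$ shows $y_i\ge1$.

*Subcase 3.1.* $m_2=1$. Rounding up coordinate 1 or 3 leaves $k_2=0$. So $y_1,y_3\ge1+c_2a_2\ge1+r_2=1/e_2$. Thus $S\ge(r_1+r_3+a_2)/e_2$, and (3) applies with $\sigma=e_2$.

*Subcase 3.2.* $K\ge3$. Since $(2-\sqrt2)\sqrt3>1$,

$$S\ge\sum_ir_i\ge\frac{(2+\sqrt K)^2}{2}-3=\frac K2+2\sqrt K-1\ge\Gamma_K.$$

*Subcase 3.3.* The only remaining possibility is $K=2$ and $m=(1,2,1)$. The vector $k=(1,0,1)$ gives $y_1+y_3\ge1+r_2$. By symmetry let $r_1\le r_3$. Then

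$$S\ge r_1(1+r_2)+(r_3-r_1)+r_2=\frac{r_2}{e_1}+\frac1{e_3}-1.$$

Here $e_1+e_3=2-e_2=2r_2/(1+r_2)$. Hence

$$S\ge\frac{(1+\sqrt{r_2})^2(1+r_2)}{2r_2}-1\ge\frac{4\sqrt{r_2}\cdot2\sqrt{r_2}}{2r_2}-1=3=\Gamma_2.\qquad∎$$

**Theorem 1.** *If the backlogging costs are concave, then for every $K\ge1$,*

$$V_K\le\rho_KV^*,\qquad\rho_K=1+\frac{2}{K+2\sqrt{2K}}.$$

*The constant is best possible for every $K$, even with linear holding and backlogging costs.*

For example, $\rho_1=\frac{4\sqrt2+5}{7}$, $\rho_2=\frac43$ and $\rho_8=\frac98$.

**Proof.** First let the backlogging costs be linear, and let $M$ be any FIFO plan. If a demand $t$ has two inner sources, move the whole amount of the one with larger $c_{it}$ to the other. By Property 2 and Lemma 1, the cost does not increase. Repeating this, we may assume that every demand has at most three sources.

Apply Lemma 2 to each demand $t$ with two or three sources, using the amounts $KM_{it}/d_t$ and the weights $c_{it}d_t/K$. Index 2 stands for the inner source, with $a_2=0$ if there is none. Make all these roundings at once. By Lemma 1, the resulting $K$-plan $M'$ satisfies

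$$V(M')\le(1+1/\Gamma_K)V(M)=\rho_KV(M).$$

This construction creates no new positive entry and does not use Assumptions 1 and 2.

Now let the backlogging costs be concave, and let $M$ be an optimal FIFO plan. For each $Z_{tl}>0$, take a supporting line of $B_{tl}$ at $Z_{tl}$. Its slope and intercept are nonnegative. Let $\widetilde V$ be the objective with these slopes as linear backlogging costs, and slope zero where $Z_{tl}=0$. Let $\beta\ge0$ be the sum of the intercepts. Then $V\le\widetilde V+\beta$ on plans supported within $M$, with equality at $M$. Rounding with respect to $\widetilde V$ gives

$$V(M')\le\rho_K\widetilde V(M)+\beta\le\rho_KV^*.$$

For tightness, take $n=4$, no deterioration, and demands $(\eta,0,K,\eta)$. Put $a=\sqrt K/(\sqrt K+\sqrt2)$. For $x>0$ let

$$C_1(x)=C_3(x)=\frac{\max\{x,a\}}{1-a},\qquad C_2(x)=x,\qquad C_4(x)=H_{13}(x)=H_{23}(x)=B_{tl}(x)=\frac{x}{\eta^2}$$

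for all $t\le l$. The other holding costs are zero. All assumptions hold.

Serve $d_1$ from period 1 and $d_4$ from period 3, and split $d_3$ as $(a,K-2a,a)$ among periods 1, 2, 3. Since $2a/(1-a)=\sqrt{2K}$, the cost tends to $K+\sqrt{2K}-2a$ as $\eta\to0$.

A $K$-plan that serves $d_1$ or $d_4$ in any other way costs at least $1/(K\eta)$. In every remaining $K$-plan, periods 1 and 3 both produce. If one of them serves an integer amount $k$ of $d_3$, it pays at least $\max\{k,a\}/(1-a)\ge k+a/(1-a)$. So $V_K\ge K+\sqrt{2K}$ for small $\eta$. Finally,

$$\frac{K+\sqrt{2K}}{K+\sqrt{2K}-2a}=\rho_K.\qquad∎$$

Without concavity, merging inner sources can raise the backlogging cost. We do not determine the exact ratio in that case, but the following bound is enough for the algorithm.

**Theorem 2.** *Let $0<\delta<1$, $J=\lceil\log_{1+\delta}(1/\delta)\rceil$ and $K\ge(2J+1)/\delta$. For arbitrary economies of scale functions, $V_K\le(1+\delta)(1+2\delta)V^*$.*

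**Proof.** Take an optimal FIFO plan and a demand $d_t>0$. For each source $i$ of $t$, put $z_i=\sum_{j>i}M_{jt}$. Classify the sources with $z_i>\delta d_t$ by the value of $\lfloor\log_{1+\delta}(d_t/z_i)\rfloor$. There are at most $J$ classes, each consisting of consecutive sources.

In a class $i_1<\dots<i_m$ with $m\ge2$, the sources $i_2,\dots,i_m$ are inner. Move their amounts to the one among them with least $p_{it}$. Production and holding costs do not increase in total, by Lemma 1 applied with zero backlogging costs. The level $Z_{tl}$ changes only for $i_2\le l<i_m$. Its old value is at least $z_{i_m}$, and its new value is at most $z_{i_1}\le(1+\delta)z_{i_m}$.

Different classes and demands affect different cost terms. Treating all of them therefore gives, by (2), a plan $M'$ with $V(M')\le(1+\delta)V^*$.

In $M'$, all but at most $\delta d_t$ of demand $t$ comes from at most $2J+1$ sources: two per class, and the first unclassified source. Round every $M'_{it}$ down to a multiple of $d_t/K$. The deficit is a multiple of $d_t/K$ and is at most $\delta d_t+(2J+1)d_t/K\le2\delta d_t$. Give it to the source of $t$ with least $c_{it}$, computed at $M'$. By Lemma 1, the cost rises by at most $2\delta\sum_td_t\min_ic_{it}\le2\delta V(M')$. ∎

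## 4 The approximation scheme

Let $f_i(a,s)$ be the production and holding cost of period $i$ when it serves the segment $[a,s]$ of $[0,D_n]$, as in Property 2. Put $R_i=\max\{D_t:q_{it}>0\}$. Then $f_i(a,a)=0$, and we set $f_i(a,s)=\infty$ if $a<s$ and $s>R_i$. Also put

$$g_i(s)=\sum_{t\le i}B_{ti}\big(\min\{d_t,(D_t-s)^+\}\big).$$

The cost of a FIFO plan is then

$$\sum_{i=1}^n\big[f_i(s_{i-1},s_i)+g_i(s_i)\big].\tag{4}$$

Conversely, all cut points for which (4) is finite define a FIFO plan. It is a $K$-plan exactly when its cut points lie in the grid

$$\mathcal G=\{D_{t-1}+kd_t/K:\ 1\le t\le n,\ 0\le k\le K\},\qquad|\mathcal G|\le nK+1.$$

So $V_K$ is a shortest path length and can be computed with $O(n^4K^2)$ operations. To do better, we group arcs with nearly equal production quantities. The tool is the one-dimensional case of the decomposition in [10], which we prove for sorted input.

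**Lemma 3.** *Given $N$ distinct sorted reals and $0<\delta\le1$, one can build in $O(N/\delta)$ operations a binary tree with these points as leaves, and a list of $O(N/\delta)$ pairs $(P,Q)$ of nodes, viewed as sets of leaves, such that:*

*(i) any two points $y<y'$ satisfy $(y,y')\in P\times Q$ for exactly one listed pair;*

*(ii) in each listed pair, $P$ lies to the left of $Q$ and $\max Q-\min P\le(1+\delta)(\min Q-\max P)$.*

**Proof.** Split each set of at least two points at the midpoint of its convex hull. A doubling search from both ends finds the split in $O(1+\log m)$ operations, where $m$ is the size of the smaller part. At most $N/2^h$ nodes have $m\ge2^h$, so the tree takes $O(N)$ operations.

Start the following recursion from each pair of siblings. If the current pair satisfies (ii), list it. Otherwise split the member of larger diameter and recurse on the two resulting pairs. This gives (i) and (ii).

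It remains to count the calls. Fix a node $P$ of diameter $\ell>0$, and consider the nodes $Q$, on either side, against which $P$ is split. They are pairwise disjoint, because calls containing a common pair of points lie on one recursion path, and $P$ is split at most once on that path. Each $Q$ is within distance $2\ell/\delta$ of $P$, since (ii) fails.

The parent of $Q$ has diameter at least $\ell$: it either contains $P$ or was split earlier against a node containing $P$. Assign to $Q$ its half of its parent's convex hull. These intervals have disjoint interiors and length at least $\ell/2$, so there are $O(1/\delta)$ of them. Summing over $P$ gives $O(N/\delta)$ calls. ∎

For $s\le R_i$, let $W_i(s)$ be the quantity that period $i$ must produce to serve $[0,s]$. This function is strictly increasing, with slope $1/q_{it}$ on $[D_{t-1},D_t]$. Let $\tau(a)$ be the least $l\ge i$ with $D_l\ge a$. For $a<s\le R_i$, equation (1) gives

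$$f_i(a,s)=G_{\tau(a)}\big(W_i(s)-W_i(a)\big)+\Phi_{\tau(a)}(s),\tag{5}$$

where

$$G_\tau(x)=C_i(x)+\sum_{i\le l<\tau}H_{il}(q_{il}x),\qquad\Phi_\tau(s)=\sum_{l\ge\tau,\ D_l<s}H_{il}\big(q_{il}(W_i(s)-W_i(D_l))\big).$$

If holding costs are linear, we use instead

$$f_i(a,s)=C_i\big(W_i(s)-W_i(a)\big)+\Lambda_i(s)-\Lambda_i(a),\tag{6}$$

where $\Lambda_i(s)$ is the holding cost of serving $[0,s]$ from period $i$.

**Grid algorithm** (parameters $K$ and $\delta$)

**Step 0.** Set $i=1$, $E_0(0)=0$, and $E_0(s)=\infty$ for the other $s\in\mathcal G$.

**Step 1.** Apply Lemma 3 to the points $W_i(s)$ with $s\in\mathcal G$ and $s\le R_i$. If $(W_i(a),W_i(s))$ lies in the listed pair $(P,Q)$, define $\tilde f_i(a,s)$ by replacing $W_i(s)-W_i(a)$ with $\max Q-\min P$ in the first term of (5) or (6). In all other cases let $\tilde f_i=f_i$. These values are not tabulated.

**Step 2.** For all $s\in\mathcal G$, compute

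$$E_i(s)=g_i(s)+\min_{a\in\mathcal G,\ a\le s}\big[E_{i-1}(a)+\tilde f_i(a,s)\big]$$

and record a minimizer. If $i<n$, increase $i$ by one and go to Step 1.

**Step 3.** Trace the minimizers back from $E_n(D_n)$ and return the plan with those cut points.

**Theorem 3.** *Under Assumptions 1 and 2, for economies of scale cost functions and any $0<\varepsilon\le1$, the Grid algorithm with suitable parameters returns a plan of cost at most $(1+\varepsilon)V^*$. The number of operations is as follows.*

| | concave backlogging costs | general backlogging costs |
|---|---|---|
| linear holding costs | $O(n^2\varepsilon^{-2})$ | $O(n^2\varepsilon^{-3}\log(2/\varepsilon))$ |
| general holding costs | $O(n^3\varepsilon^{-2})$ | $O(n^3\varepsilon^{-3}\log(2/\varepsilon))$ |

**Proof.** Both $C_i$ and $G_\tau$ are economies of scale functions, and the remaining parts of (5) and (6) are nonnegative. By Lemma 3(ii), $f_i\le\tilde f_i\le(1+\delta)f_i$. Hence the returned plan costs at most $E_n(D_n)\le(1+\delta)V_K$.

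Set $\delta=\varepsilon/6$. Take $K=\lceil2/\delta\rceil$ for concave backlogging costs. Otherwise take $K=\lceil(2J+1)/\delta\rceil=O(\varepsilon^{-2}\log(2/\varepsilon))$. By Theorems 1 and 2, the ratio is at most

$$(1+\delta)^2(1+2\delta)\le e^{2\varepsilon/3}\le1+\varepsilon.$$

We now count the operations for one period $i$. Running sums give $W_i$, $g_i$ and, in the linear case, $\Lambda_i$ on the grid in $O(nK)$ operations. Step 1 takes $O(nK/\delta)$. In Step 2 the choice $a=s$ is checked directly.

For $a<s$ we use a *sweep*. Suppose that each leaf $a$ carries a value $\phi(a)$ and each listed pair a value $\psi(P,Q)$. Compute $\min_P\phi$ for all nodes $P$ from the leaves upwards. For each listed pair, record $\min_P\phi+\psi(P,Q)$ at $Q$. Then pass the minima of the recorded values down to the leaves. By Lemma 3(i), leaf $s$ receives the minimum over $a<s$ of $\phi(a)$ plus the value of the pair containing $(a,s)$. A sweep takes $O(nK/\delta)$ operations, including the recording of minimizers.

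With (6), one sweep suffices. Take $\phi=E_{i-1}-\Lambda_i$ and $\psi=C_i(\max Q-\min P)$, and add $\Lambda_i(s)$ afterwards.

With (5), make one sweep for each $\tau\in[i,n]$. Take $\phi(a)=E_{i-1}(a)$ if $\tau(a)=\tau$ and $\phi(a)=\infty$ otherwise, and take $\psi=G_\tau(\max Q-\min P)$. Add $\Phi_\tau(s)$ and minimize over $\tau$. Running sums over $\tau$ give all values $G_\tau$ for one pair, or all values $\Phi_\tau$ for one point, in $O(n)$ operations.

Over all periods, the totals are $O(n^2K/\delta)$ and $O(n^3K/\delta)$ respectively. Substituting $K$ and $\delta$ gives the table. ∎

An instance lists $\Theta(n^2)$ deterioration rates and cost functions. For the model as stated in [6] and fixed $\varepsilon$, the operation count is therefore linear in the number of data items.

## 5 The role of the assumptions

Economies of scale are needed for the grid bounds, but an FPTAS exists without them. Here running time is measured in the binary input length.

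**Theorem 4.** *Suppose that all cost functions are nondecreasing, left-continuous, zero at zero and piecewise linear, with explicitly listed pieces and rational data. Allow capacities on the $x_i$. Under Assumptions 1 and 2, the feasible instances admit an FPTAS.*

**Proof.** Set $C_i=\infty$ above the capacity. Besides the two assumptions, the proof of Property 1 uses only monotonicity and lower semicontinuity, and it never increases a production quantity. So it is enough to minimize (4).

The function $f_i(a,s)$ is nonincreasing in $a$, and nondecreasing and left-continuous in $s$. The function $g_i$ is nonincreasing. For $\beta\ge0$, the maximum

$$\pi_i(a,\beta)=\max\{s\in[a,D_n]:f_i(a,s)\le\beta\}$$

therefore exists and is nondecreasing in $a$.

As in [8], we maximize progress for a given budget. Fix $\theta>0$ and let $L=\lceil4n/\varepsilon\rceil+2n$. For $b=0,\dots,L$, put $U_0(b)=0$. Let $U_i(b)$ be the largest point

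$$s=\pi_i(U_{i-1}(b'),b''\theta)\quad\text{with}\quad(b'+b'')\theta+g_i(s)\le b\theta,$$

over integers $b',b''\ge0$. Leave it undefined if there is none. By induction, $U_i(b)$ is the last of a sequence of cut points whose first $i$ terms in (4) total at most $b\theta$.

Let $s^*$ be optimal and put

$$b_i=\sum_{j\le i}\big(\lceil f_j(s^*_{j-1},s^*_j)/\theta\rceil+\lceil g_j(s_j^*)/\theta\rceil\big).$$

If $b_n\le L$, the monotonicity above gives $U_i(b_i)\ge s_i^*$ by induction. When $\varepsilon V^*/(4n)\le\theta\le\varepsilon V^*/(2n)$, we do have $b_n\le L$. The least $b$ with $U_n(b)=D_n$ then yields a plan of cost at most $V^*+2n\theta\le(1+\varepsilon)V^*$. If $V^*=0$, every $\theta$ works.

To find $\theta$, restrict the argument of each cost function to the closure of the piece used by an optimal plan, treating $\{0\}$ as a separate piece. At an added left endpoint, the linear formula can only overestimate the cost. Thus $V^*$ is the value of a linear program of polynomial size. It is either zero or lies in $[2^{-p},2^p]$, for a known $p$ polynomial in the input length. Try all powers of two in the corresponding range for $\theta$, and keep the best plan.

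Finally, we bound the size of the numbers. Once the demand intervals containing $a$ and $s$ are fixed, each cost argument in $f_i$ is affine in $(a,s)$, with coefficients of polynomial length. So $f_i(a,\cdot)$ has polynomially many pieces, and $\pi_i(a,\beta)$ is an endpoint of a piece or the solution of one linear equation. In both cases it equals $\lambda a+\mu$, where the lengths of $\lambda$ and $\mu$ are polynomial in those of the input and $\beta$, independently of $a$. Lengths thus grow additively over the $n$ periods, and the running time is polynomial. ∎

In contrast, none of the three conditions on age can be omitted.

**Theorem 5.** *Suppose that P ≠ NP. Let production costs be fixed-plus-linear, and holding and backlogging costs linear. If only Assumption 1, or only Assumption 2(a), is dropped, then BP has no polynomial time constant factor approximation. If only Assumption 2(b) is dropped, then BP has no FPTAS.*

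**Proof.** Let sets $Y_1,\dots,Y_m$ cover $\{1,\dots,u\}$, and let $\kappa$ be the least size of a subcover. Approximating $\kappa$ within any constant factor is NP-hard [11]. Put $\omega=m+u$. The production costs below are given for $x>0$.

**Case 1.** Assumption 1 or 2(a) is dropped. Period $i\le m$ has no demand and has production cost $1+x$. For $j\le u$, period $m+j$ has demand $\omega^{-2j}$ and production cost $\omega$. Backlogging is free.

Let $A_{ij}=\omega^{2j-1}$ if $j\in Y_i$, and $A_{ij}=\omega^{2j+1}$ otherwise. These numbers are at least 1 and nondecreasing in $j$. So we may take zero holding costs and deterioration rates with $1/q_{i,m+j}=A_{ij}$. Alternatively, we may take no deterioration and nonnegative holding rates with $1+\sum_{l=i}^{m+j-1}h_{il}=A_{ij}$. The first choice satisfies Assumption 2, and the second satisfies Assumptions 1 and 2(b).

In both cases, the variable cost of serving all of $d_{m+j}$ from period $i\le m$ is $1/\omega$ if $j\in Y_i$ and $\omega$ otherwise. Hence $V^*\le\kappa+1\le2\kappa$. In a plan of cost below $\omega$, the production periods index a cover. Thus $\kappa\le V^*\le2\kappa$, which proves the claim.

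**Case 2.** Assumption 2(b) is dropped. There is no deterioration and no holding cost. Period $j\le u$ has demand 1 and production cost $\omega(mu+1)$. For $i\le m$, period $u+i$ has no demand and has production cost $1+\omega(m-i)x$.

Let the total cost of backlogging one unit from period $j$ to period $u+i$ be $\omega i$ if $j\in Y_i$, and $\omega(i+1)$ otherwise. This is nondecreasing in $i$, so nonnegative backlogging rates realize it. Serving demand $j$ from period $u+i$ then has variable cost $\omega m$ if $j\in Y_i$, and $\omega m+\omega$ otherwise.

Hence $V^*=\omega mu+\kappa$. This integer is polynomially bounded, so an FPTAS would determine $\kappa$ in polynomial time. ∎

## References

[1] Wagner, HM and TM Whitin. Dynamic version of the economic lot size model. *Management Science*, 5, 89–96, 1958.

[2] Chan, LMA, A Muriel, ZJ Shen and D Simchi-Levi. On the effectiveness of zero-inventory-ordering policies for the economic lot-sizing model with a class of piecewise linear cost structures. *Operations Research*, 50, 1058–1067, 2002.

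[3] Hsu, VN. Dynamic economic lot size model with perishable inventory. *Management Science*, 46, 1159–1169, 2000.

[4] Hsu, VN. An economic lot size model for perishable products with age-dependent inventory and backorder costs. *IIE Transactions*, 35, 775–780, 2003.

[5] Chu, LY, VN Hsu and ZJ Shen. An economic lot-sizing problem with perishable inventory and economies of scale costs: approximation solutions and worst case analysis. *Naval Research Logistics*, 52, 536–548, 2005.

[6] Bai, Q, J Xu and Y Zhang. An approximation solution to the ELS model for perishable inventory with backlogging. *The 7th International Symposium on Operations Research and Its Applications (ISORA'08)*, Lijiang, China, 2008.

[7] Sargut, FZ and G Işık. Dynamic economic lot size model with perishable inventory and capacity constraints. *Applied Mathematical Modelling*, 48, 806–820, 2017.

[8] van Hoesel, CPM and APM Wagelmans. Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26, 339–357, 2001.

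[9] Chubanov, S, MY Kovalyov and E Pesch. An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106, 453–466, 2006.

[10] Callahan, PB and SR Kosaraju. A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *Journal of the ACM*, 42, 67–90, 1995.

[11] Raz, R and S Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proceedings of the 29th ACM Symposium on Theory of Computing*, 475–484, 1997.
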